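\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\X}{\mathcal X}
\newcommand{\Hh}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ell}{\mathcal L}
\newcommand{\Ee}{\mathcal E}
\newcommand{\Tt}{\mathcal T}
\newcommand{\dd}{\mathrm d}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon_n}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\sav}[1]{\left\langle#1\right\rangle_s}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

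\title{Regularised NTK dynamics for deep stochastic networks\\ of arbitrary widths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive the training dynamics of deep networks with Gaussian weights whose means are penalised for leaving their initial value. When the weights have positive variance, the mean output follows a regularised kernel gradient flow for an explicit smoothed neural tangent kernel (NTK). The activation and the loss need no regularity beyond measurability and polynomial growth. The error has the optimal order $n^{-1/2}$, where $n$ is the smallest hidden width, whatever the other widths and the sample size. With zero variance we recover the dynamics of Clerico and Guedj, and replace their layer-by-layer limit with an error bound of order $\sqrt{\log(n)/n}$, again for arbitrary widths. The bounds extend to gradient descent and, under a convexity condition, to all times. In particular, we obtain the dynamics of deep sign networks trained on a PAC-Bayes bound for the misclassification loss.
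\end{abstract}

\section{Introduction}
The description of wide networks by kernel gradient flows began with \citet{jacot18}, and was developed by \citet{lee19} and \citet{chizat19}. A penalty on the distance to the initialisation fits this picture well, and \citet{hu20} related it to kernel ridge regression. \citet{clerico23} found the limiting dynamics for a general loss and a general increasing function of this distance. Their theorem has no rate, needs a smooth activation, and sends the widths to infinity one at a time. They suggested the simultaneous limit and discrete time as further problems. Their motivation was the PAC-Bayesian training of stochastic networks \citep{dziugaite17}, which they could treat for one hidden layer by means of the Gaussian limit of \citet{clerico23wide}.

More is now known for deterministic smooth networks. \citet{calvo25} proved that regularised least square training stays within $(\log n)^c/\sqrt n$ of its linearisation at all times, and \citet{plenk26} extended this to convex losses. The underlying estimate is the Hessian bound of \citet{liu20}. \citet{zhu22} observed that its proof needs comparable widths. They extended it to widths bounded by a polynomial in the smallest one, and asked whether this restriction is necessary. For deep stochastic networks, \citet{huang23} related PAC-Bayesian training to kernel ridge regression with a probabilistic tangent kernel. These results do not describe a deep stochastic network trained on its expected misclassification loss. There the gradient of each sampled loss is zero almost surely, so linearising the sampled networks does not give the gradient of the objective. Sign activations, used in PAC-Bayesian training by \citet{letarte19}, raise the same difficulty, and their usual NTK is singular \citep{eilers24}.

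In this paper we extend the theorem of \citet{clerico23} to networks of any depth whose weights carry Gaussian noise of any fixed standard deviation $\sigma\ge0$, and we make it quantitative. For $\sigma>0$ we remove all continuity assumptions on the activation and on the loss, identify the kernel, and obtain the optimal rate. For $\sigma=0$, which is the original setting, we obtain the optimal rate up to a factor $\sqrt{\log n}$. In both cases the widths may be related in any way. In particular, for fully connected networks the transition to linearity holds without the restriction of \citet{zhu22}.

We end with a word on the tools. For $\sigma>0$ we study the density of the output as a function of the means. The identity of \citet{price58} expresses inner products of its gradients through the joint law of four correlated copies of the network. We approximate this law to order $1/n$, in the spirit of the finite-width expansions of \citet{hanin24}. The Gaussian case of the dimension-free Harnack inequality of \citet{wang97} then turns estimates at the initialisation into estimates on a whole ball, with no loss in the rate. For $\sigma=0$ we propagate Gaussian widths through the layers in place of operator norms.

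\paragraph{Outline.} Section~\ref{sec:setting} fixes the model and Section~\ref{sec:kernel} introduces the kernel. Section~\ref{sec:reg} contains the main results, for the $\ell^2$ penalty and then for a general one. Least square regression shows in Section~\ref{sec:ls} that the rate is optimal, and Section~\ref{sec:pac} deals with PAC-Bayesian training. Section~\ref{sec:conc} discusses limitations. The technical proofs are in Appendix~\ref{app}.

\section{Setting and notation}\label{sec:setting}
Let $\X\subset\R^{n_0}$ be compact and $L\ge2$. For weights $W=(W^1,\dots,W^L)$, with $W^l\in\R^{n_l\times n_{l-1}}$ and $n_L=q$, the network is
$$h^0=\frac{x}{\sqrt{n_0}}\,;\qquad U^l=W^lh^{l-1}\,;\qquad h^l=\frac{\phi(U^l)}{\sqrt{n_l}}\,;\qquad F(x;W)=U^L\,.$$
We write $n=\min(n_1,\dots,n_{L-1})$, and $|\cdot|$ for Euclidean and Frobenius norms. The letters $\zeta$ and $\xi$ always stand for independent standard Gaussian variables of the appropriate dimension.

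The weights are $W=\mu+\sigma\zeta$, where $\sigma\ge0$ is fixed. The means $\mu$ are trained, starting from a standard Gaussian $\mu_0$. Given a dataset $s$ of $m$ pairs $z=(x,y)$, we denote by $\sav{g(Z)}=\sav{g(X,Y)}$ the average of $g$ over $s$. For a loss $\ell(u,y)\ge0$, the mean output and the empirical loss are
$$M(x;\mu)=\E_\zeta F(x;\mu+\sigma\zeta)\,;\qquad \Ell_s(\mu)=\sav{\E_\zeta\,\ell(F(X;\mu+\sigma\zeta),Y)}\,.$$
Training is the gradient flow $\partial_t\mu=-\nabla\Cc_s(\mu)$ of
$$\Cc_s(\mu)=\Ell_s(\mu)+\lambda\rho(D)\,,\qquad D=\tfrac12|\mu-\mu_0|^2\,.$$
Here $\lambda\ge0$, and $\rho$ is non-decreasing, with $\rho(0)=0$ and $\rho'$ locally Lipschitz on $[0,\infty)$. We abbreviate $M(x;t)=M(x;\mu(t))$ and $M_0(x)=M(x;\mu_0)$.

We work in one of two cases, for some constants $C_0$ and $k\ge1$.
\begin{itemize}
\item \emph{Stochastic case.} Here $\sigma>0$ and $0\notin\X$. The functions $\phi$ and $\ell(\cdot,y)$ are Borel measurable and bounded in absolute value by $C_0(1+|u|)^k$, and $\phi$ is not almost everywhere zero. We set $\eps=n^{-1/2}$.
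\item \emph{Deterministic case.} Here $\sigma=0$, so that $M=F$, and both $\phi$ and its derivative $\dot\phi$ are Lipschitz. On each ball $\{|u|\le a\}$, the function $\ell(\cdot,y)$, its gradient and the Lipschitz constant of its gradient are bounded by $C_0(1+a)^k$. We set $\eps=\sqrt{\log(en)/n}$.
\end{itemize}
In both cases $\nabla\Cc_s$ is locally Lipschitz and $\Cc_s\ge0$, so the flow exists for all times.

Constants, including those hidden in $\lesssim$ and $O(\cdot)$, never depend on the hidden widths, on the dataset or its size, or on the inputs chosen in $\X$. We write $\|\cdot\|_j$ for the $L^j$ norm of a random variable, and $V=O_*(t)$ if $\|V\|_j\le C_jt$ for every $j\ge1$. When the weights are i.i.d.\ centred Gaussians, Jensen's inequality gives $\E|h^l|^{2j}\lesssim1+\E|h^{l-1}|^{2jk}$. Hence
\begin{equation}\label{eq:mom}
|h^l(x;\mu_0+\sigma\zeta)|\,,\quad |F(x;\mu_0+\sigma\zeta)|\,,\quad |M_0(x)|\quad\text{are all }O_*(1)\,.
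\end{equation}
Finally, $B$ is the closed ball of radius $R$ around $\mu_0$. Constants may depend on $R$.

\section{The limiting kernel}\label{sec:kernel}
A preactivation has two sources of randomness, the initialisation and the noise. We track its total variance $S^l$, the covariance $\Sigma^l$ due to the initialisation, and the variance $v^l$ due to the noise. Start from
$$\Sigma^1(x,x')=\bar\Theta^1(x,x')=\frac{x\cdot x'}{n_0}\,;\qquad S^1(x)=(1+\sigma^2)\frac{|x|^2}{n_0}\,.$$
Let $v^l(x)=S^l(x)-\Sigma^l(x,x)$ and $\psi^l_x(u)=\E\,\phi(u+\sqrt{v^l(x)}\,\xi)$. With $(g_x)_{x\in\X}$ a centred Gaussian process of covariance $\Sigma^l$, define
\begin{equation}\label{eq:kernel}
\begin{split}
S^{l+1}(x)&=(1+\sigma^2)\,\E\big[\phi(\sqrt{S^l(x)}\,\xi)^2\big]\,;\\
\Sigma^{l+1}(x,x')&=\E\big[\psi^l_x(g_x)\psi^l_{x'}(g_{x'})\big]\,;\\
\bar\Theta^{l+1}(x,x')&=\Sigma^{l+1}(x,x')+\E\big[\dot\psi^l_x(g_x)\dot\psi^l_{x'}(g_{x'})\big]\,\bar\Theta^l(x,x')\,.
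\end{split}
\end{equation}
Jensen's inequality gives $v^l\ge\sigma^2S^l/(1+\sigma^2)$. In the stochastic case, $v^l$ is therefore bounded away from zero on $\X$, and $\psi^l_x$ is smooth. In the deterministic case, $\psi^l_x=\phi$ and \eqref{eq:kernel} is the recursion of \citet{jacot18}. In both cases $\bar\Theta=\bar\Theta^L$ is bounded and positive semi-definite. We put $v=v^L$ and, for $z=(x,y)$,
$$\bar\ell_z(u)=\E\,\ell\big(u+\sqrt{v(x)}\,\xi,y\big)\,.$$
With a different $C_0$, the function $\bar\ell_z$ always satisfies the bounds required of $\ell$ in the deterministic case.

When $\sigma=0$, the Jacobian $J(x;\mu)=\partial F(x;\mu)/\partial\mu$ is almost constant on $B$, however unbalanced the widths are. We prove this in Appendix~\ref{app:det}.
\begin{prop}\label{prop:lin}
Let $\sigma=0$, and let $\phi$ and $\dot\phi$ be Lipschitz. For all $x,x'\in\X$,
$$\sup_{\mu\in B}|J(x;\mu)-J(x;\mu_0)|=O_*(\eps)\,;\qquad |J(x;\mu_0)J(x';\mu_0)^\top-\bar\Theta(x,x')\Id|=O_*(n^{-1/2})\,.$$
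\end{prop}
The equations of \citet{clerico23} follow from the chain rule and two facts: the tangent kernel equals $\bar\Theta\,\Id$, and $J(x;\mu)(\mu-\mu_0)=F(x;\mu)-F(x;\mu_0)$. Proposition~\ref{prop:lin} gives both up to $O_*(\eps)$, uniformly on $B$ and with no assumption on $\ell$ or $\rho$. Our additional conditions on $\ell$ and $\rho$ serve to compare trajectories, uniformly in the dataset.

\section{The regularised dynamics}\label{sec:reg}
We begin with the quadratic penalty, where the limit is a single equation, and then give the full result.

\subsection{Simple \texorpdfstring{$\ell^2$}{l2}-regularisation}
\begin{theorem}\label{thm:simple}
Let $\rho=\mathrm{id}$, and let $\bar M$ be the solution, started from $M_0$, of
$$\partial_t\bar M(x;t)=-\sav{\bar\Theta(x,X)\nabla\bar\ell_Z(\bar M(X;t))}-\lambda\big(\bar M(x;t)-M_0(x)\big)\,.$$
For every $x\in\X$ and $T<\infty$, we have $\sup_{t\le T}|M(x;t)-\bar M(x;t)|\to0$ in probability as $n\to\infty$, along any sequence of widths and datasets.
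\end{theorem}
Thus the noise smooths the kernel and the loss, and leaves the regularising term unchanged.

\subsection{General regulariser}
For a general $\rho$ the limit is the system
\begin{equation}\label{eq:limit}
\begin{split}
\partial_t\bar M(x;t)&=-\sav{\bar\Theta(x,X)\nabla\bar\ell_Z(\bar M(X;t))}-\lambda\rho'(\bar D(t))\big(\bar M(x;t)-M_0(x)\big)\,;\\
\partial_t\bar D(t)&=-\sav{\big(\bar M(X;t)-M_0(X)\big)\cdot\nabla\bar\ell_Z(\bar M(X;t))}-2\lambda\rho'(\bar D(t))\bar D(t)\,,
\end{split}
\end{equation}
started from $(M_0,0)$. To solve it, let $\Hh$ be the reproducing kernel Hilbert space of $\R^q$-valued functions with kernel $\bar\Theta\,\Id$. For $w\in\Hh$, define
$$\bar\Ell(w)=\sav{\bar\ell_Z(M_0(X)+w(X))}\,;\qquad\bar\Cc(w)=\bar\Ell(w)+\lambda\rho\big(\tfrac12|w|_\Hh^2\big)\,.$$
If $\bar w(t)$ is the gradient flow of $\bar\Cc$ from $0$, then $\bar M=M_0+\bar w$ and $\bar D=\frac12|\bar w|_\Hh^2$ solve \eqref{eq:limit}. The solution is unique, as the right-hand side is locally Lipschitz.

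\begin{theorem}\label{thm:main}
Consider either case of Section~\ref{sec:setting}, and fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] For each $T<\infty$ there is a constant $C$ such that, for all hidden widths, every dataset $s$ and every $x\in\X$, with probability at least $1-\delta$ over $\mu_0$,
\begin{equation}\label{eq:main}
\sup_{t\le T}\Big(|M(x;t)-\bar M(x;t)|+|D(t)-\bar D(t)|+\big|\Ell_s(\mu(t))-\sav{\bar\ell_Z(\bar M(X;t))}\big|\Big)\le C\eps\,.
\end{equation}
The constant depends on $\lambda$ only through an upper bound.
\item[(ii)] Suppose that $\rho$ is convex, and that every $\bar\ell_z+\frac\kappa2|\cdot|^2$ is convex for some $\kappa\ge0$ with $\kappa\sup_{x'}\bar\Theta(x',x')<\lambda\rho'(0)$. Then \eqref{eq:main} holds with $T=\infty$, for a constant that also depends on the gap in this inequality.
\item[(iii)] Both statements hold for gradient descent with step $\eta$, with the $i$-th iterate in place of $\mu(i\eta)$ and $C(\eps+\eta)$ on the right of \eqref{eq:main}, provided that $\eps+\eta\le1/C$.
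\end{enumerate}
\end{theorem}
\begin{proof}
The displacement of the means is a weighted sum of past gradients. The next proposition, proved in Appendix~\ref{app}, matches every such sum with an element of $\Hh$.

\begin{prop}\label{prop:main}
Fix $R$ and $\delta$. There is a constant $C$ such that, for all widths, $s$ and $x$, with probability at least $1-\delta$ there is a continuous map $\G:B\to\Hh$, bounded by $C$, with the following property. For any non-negative measure $\pi$ on $B$ of mass at most $R$, let
$$\Delta=-\int\nabla\Ell_s\,\dd\pi\,;\qquad w=-\int\G\,\dd\pi\,.$$
Then
\begin{equation}\label{eq:norm}
\big||\Delta|^2-|w|_\Hh^2\big|\le C\eps\,.
\end{equation}
If moreover $\mu=\mu_0+\Delta\in B$, then
\begin{equation}\label{eq:match}
|\G(\mu)-\nabla\bar\Ell(w)|_\Hh+|\Ell_s(\mu)-\bar\Ell(w)|+|M(x;\mu)-M_0(x)-w(x)|\le C\eps\,.
\end{equation}
\end{prop}

By \eqref{eq:mom} and Markov's inequality, $\Ell_s(\mu_0)+\sav{(1+|M_0(X)|)^k}\le C$ with probability at least $1-\delta/2$. We work on this event. Since $|w(x')|\le\bar\Theta(x',x')^{1/2}|w|_\Hh$, the maps $\bar\Ell$ and $\nabla\bar\Cc$ are bounded and Lipschitz on each ball of $\Hh$, with constants independent of $s$.

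A gradient flow of a non-negative objective with initial value $c_0$ travels at most $\sqrt{tc_0}$ in time $t$. Under (ii), we also have $\lambda\rho'(0)D\le\lambda\rho(D)\le c_0$ at all times. So $|\mu(t)-\mu_0|$ and $|\bar w(t)|_\Hh$ are bounded by a constant $R_0$ on the time interval considered. Put $T_0=T$ in (i) and $T_0=1/(\lambda\rho'(0))$ in (ii). We apply Proposition~\ref{prop:main} with $R=R_0+T_0+1$ and $\delta/2$.

With $r(t)=\lambda\rho'(D(t))$, variation of constants gives
$$\mu(t)-\mu_0=-\int_0^te^{-\int_{t'}^tr}\,\nabla\Ell_s(\mu(t'))\,\dd t'\,.$$
This has the required form, for a measure of mass at most $T_0$. The corresponding $w(t)$ is bounded and starts from $0$. By \eqref{eq:norm} and \eqref{eq:match},
\begin{equation}\label{eq:pert}
\partial_tw=-\G(\mu(t))-r(t)w=-\nabla\bar\Cc(w)+O(\eps)\,.
\end{equation}
In (i), Gr\"onwall's lemma yields $|w-\bar w|_\Hh\lesssim\eps$. In (ii), $\bar\Cc$ is $c$-strongly convex, with $c$ the gap in the hypothesis. Hence
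$$\partial_t|w-\bar w|_\Hh^2\le-2c|w-\bar w|_\Hh^2+C\eps|w-\bar w|_\Hh\,,$$
and the same bound holds for all $t$. Now \eqref{eq:main} follows from \eqref{eq:norm} and \eqref{eq:match}.

For (iii), suppose that the iterates $\mu_0,\dots,\mu_j$ lie in $B$ and that $(j+1)\eta\le T$. Let $r_i=\lambda\rho'(\frac12|\mu_i-\mu_0|^2)$, so that $\eta r_i\le1$ for $\eta$ small. The displacements up to step $j+1$ are represented by the measures $\pi_0=0$ and $\pi_{i+1}=(1-\eta r_i)\pi_i+\eta\delta_{\mu_i}$, of mass at most $T_0$. The corresponding elements of $\Hh$ satisfy $w_{i+1}=w_i-\eta\nabla\bar\Cc(w_i)+O(\eta\eps)$ for $i\le j$. Their linear interpolation solves \eqref{eq:pert} with error $O(\eps+\eta)$. It is therefore within $O(\eps+\eta)$ of $\bar w$ up to time $(j+1)\eta$, with a constant independent of $j$. When $\eps+\eta$ is small, \eqref{eq:norm} gives $\mu_{j+1}\in B$. By induction all the iterates lie in $B$, and we conclude as before.
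\end{proof}
Theorem~\ref{thm:simple} follows from (i). We also note that the derivation of \eqref{eq:pert} used no convexity. Whenever $\inf\lambda\rho'>0$, it shows that $w$ solves the limiting equation up to $O(\eps)$ at all times.

\section{The example of least square regression}\label{sec:ls}
Take $\ell(u,y)=\frac12|u-y|^2$ with bounded labels, and $\rho=\mathrm{id}$. Then $\nabla\bar\ell_z(u)=u-y$, so the equation for $\bar M$ is linear, and Theorem~\ref{thm:main}(ii) applies for every $\lambda>0$. We use this example to show that the order $n^{-1/2}$ cannot be improved, for any $\sigma\ge0$ and $\lambda\ge0$.

Let $L=2$, $n_0=q=1$, $\phi=\mathrm{id}$, $\X=\{1\}$ and $s=\{(1,0)\}$, so that $\bar\Theta=2$. In the coordinates $c_\pm=(\mu^1\pm\mu^2)/\sqrt2\in\R^n$,
$$M=\frac{|c_+|^2-|c_-|^2}{2\sqrt n}\,;\qquad\Ell_s=\frac12\Big(M^2+\sigma^2\frac{|c_+|^2+|c_-|^2}{n}+\sigma^4\Big)\,.$$
The flow is $c_\pm(t)=(1+\alpha_\pm(t)/\sqrt n)c_\pm(0)$, where $\alpha_\pm(0)=0$ and
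$$\partial_t\alpha_\pm=\Big(\mp M-\frac{\sigma^2}{\sqrt n}\Big)\Big(1+\frac{\alpha_\pm}{\sqrt n}\Big)-\lambda\alpha_\pm\,.$$
The estimates below hold in probability, uniformly on bounded time intervals. Let $A_\pm=|c_\pm(0)|^2/n=1+O(n^{-1/2})$. Both $M$ and $2D=\alpha_+^2A_++\alpha_-^2A_-$ are $O(1)$, so adding the two equations gives $\alpha_++\alpha_-=O(n^{-1/2})$. With $\beta=\alpha_+A_+-\alpha_-A_-$, it follows that
$$M-M_0=\beta+\frac{\alpha_+^2A_+-\alpha_-^2A_-}{2\sqrt n}=\beta+O(1/n)\,;\qquad\partial_t\beta=-(A_++A_-)(M_0+\beta)-\lambda\beta+O(1/n)\,.$$
Let $f_t(\theta)=\frac{\theta}{\theta+\lambda}(1-e^{-(\theta+\lambda)t})$. We get $M(t)=M_0(1-f_t(A_++A_-))+O(1/n)$, while $\bar M(t)=M_0(1-f_t(2))$. By the central limit theorem, $M_0=\sqrt n(A_+-A_-)/2$ and $\sqrt n(A_++A_--2)/2$ converge jointly to independent standard normals $\xi$ and $\xi'$. Hence, in distribution,
$$\sqrt n\,\big(M(t)-\bar M(t)\big)\to-2f_t'(2)\,\xi\xi'\,.$$
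Since $f_t'(2)>0$ for $t>0$, the error has exact order $n^{-1/2}$ at every positive time.

\section{An application to PAC-Bayesian training}\label{sec:pac}
Consider the stochastic case, with $\ell\in[0,1]$ and an i.i.d.\ sample $s$ independent of $\mu_0$. The prior $\N(\mu_0,\sigma^2\Id)$ and the posterior $\N(\mu,\sigma^2\Id)$ have relative entropy $D/\sigma^2$. Fix $a>0$. A standard PAC-Bayes bound \citep[see][]{alquier21} states that, with probability at least $1-\delta$ and for all $\mu$, the expected population loss $\Ell(\mu)$ of the posterior satisfies
$$\Ell(\mu)\le\Ell_s(\mu)+\frac1{\sqrt{8m}}\Big(a+\frac{D/\sigma^2+\log(1/\delta)}a\Big)\,.$$
Training on the right-hand side corresponds to $\rho=\mathrm{id}$ and $\lambda=1/(a\sigma^2\sqrt{8m})$. By Theorem~\ref{thm:main}, with probability at least $1-2\delta$ and for all $t\le T$,
$$\Ell(\mu(t))\le\sav{\bar\ell_Z(\bar M(X;t))}+\frac1{\sqrt{8m}}\Big(a+\frac{\bar D(t)/\sigma^2+\log(1/\delta)}a\Big)+\frac C{\sqrt n}\,,$$
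where $C$ does not depend on $m$. The kernel dynamics thus gives a guarantee for the finite network, at any depth.

\subsection*{Training of deep sign networks}
Let $\phi=\sign$, $q=1$ and $|x|^2=n_0$ on $\X$. Then $S^l=1+\sigma^2$, the variance $v$ is constant, and \eqref{eq:kernel} becomes
$$\Sigma^{l+1}=\frac2\pi\arcsin\frac{\Sigma^l}{1+\sigma^2}\,;\qquad\bar\Theta^{l+1}=\Sigma^{l+1}+\frac{2\,\bar\Theta^l}{\pi\sqrt{(1+\sigma^2)^2-(\Sigma^l)^2}}\,.$$
For labels $y=\pm1$ and the misclassification loss, $\bar\ell_z(u)=\Pp(\sqrt v\,\xi>yu)$, and so
$$\partial_t\bar M(x;t)=\sav{Y\,\bar\Theta(x,X)\frac{e^{-\bar M(X;t)^2/(2v)}}{\sqrt{2\pi v}}}-\lambda\big(\bar M(x;t)-M_0(x)\big)\,.$$
The mean output follows this equation up to $O(n^{-1/2})$, although the activation and the loss are both piecewise constant. As $|\bar\ell_z''|\le1/(v\sqrt{2\pi e})$, the bound holds for all times whenever $\lambda>\bar\Theta(x,x)/(v\sqrt{2\pi e})$.

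\section{Conclusion}\label{sec:conc}
Regularised NTK dynamics holds for deep networks with Gaussian weight noise, at a rate set by the narrowest hidden layer. Any positive amount of noise replaces all smoothness assumptions on the activation and the loss.

The result has some limitations. The depth and $\sigma$ are fixed, the variances are not trained, and the bound is stated for one test input at a time. In the stochastic case our constants contain a factor exponential in $R^2/\sigma^2$, so they are poor when the relative entropy grows with $m$. For general non-convex losses we compare trajectories only on bounded time intervals. We also do not know whether the factor $\sqrt{\log n}$ is needed when $\sigma=0$.

\appendix
\section{Appendix}\label{app}
\subsection{Proof of Proposition~\ref{prop:main} in the stochastic case}
Let $\omega(u)=(1+|u|)^k$. The constant $c>0$ may decrease from line to line. For $\tau>0$ and a scalar function $f$ of polynomial growth,
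\begin{equation}\label{eq:harnack}
|\E f(\mu+\Delta+\tau\zeta)|^2\le e^{|\Delta|^2/\tau^2}\,\E|f(\mu+\tau\zeta)|^2\,;\qquad|\nabla_\mu\E f(\mu+\tau\zeta)|^2\le\tau^{-2}\,\E|f(\mu+\tau\zeta)|^2\,.
\end{equation}
Both follow from the Cauchy--Schwarz inequality. Indeed, the shift by $\Delta$ multiplies the integrand by $\exp(\zeta\cdot\Delta/\tau-|\Delta|^2/(2\tau^2))$, and the derivative in the direction $\Delta$ multiplies it by $\zeta\cdot\Delta/\tau$. The first inequality extends to vector-valued $f$ by summing over the components.

\paragraph{A cut-off.} We first discard the weights for which some $|h^l|$ is very small or very large. The function $\bar a(t)=\E[\phi(\sqrt{(1+\sigma^2)t}\,\xi)^2]$ is continuous and positive on $(0,\infty)$. Choose compact intervals $I_0,\dots,I_{L-1}\subset(0,\infty)$ such that $I_0$ contains $|x|^2/n_0$ for all $x\in\X$, and $I_l$ contains $\bar a(I_{l-1})$ in its interior. Fix a smooth $\chi:\R\to[0,1]$, compactly supported in $(0,\infty)$ and equal to $1$ on these intervals. Let
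$$\chi_x(W)=\prod_{l=1}^{L-1}\chi\big(|h^l(x;W)|^2\big)\,;\qquad\theta(x)=\sup_{\mu\in B}\E_{W\sim\N(\mu,\sigma^2\Id)}\big[(1-\chi_x(W))^2\,\omega(F(x;W))^2\big]^{1/2}\,.$$
\begin{lemma}\label{lem:cut}
We have $\theta(x)=O_*(n^{-1/2})$.
\end{lemma}
\begin{proof}
Let $W=\mu_0+\sigma\zeta$, with both terms random. Given $h^{l-1}$, the variable $|h^l|^2$ is an average of $n_l$ i.i.d.\ terms with mean $\bar a(|h^{l-1}|^2)$. Their moments are bounded when $|h^{l-1}|^2\in I_{l-1}$. The Marcinkiewicz--Zygmund and Markov inequalities give $\Pp(|h^{l-1}|^2\in I_{l-1},\,|h^l|^2\notin I_l)\lesssim n^{-j}$ for every $j$. Thus $\Pp(\chi_x(W)\ne1)\lesssim n^{-j}$. By \eqref{eq:harnack}, $\theta(x)^4\lesssim\E_\zeta[(1-\chi_x(W))^4\omega(F(x;W))^4]$. We conclude with \eqref{eq:mom} and H\"older's inequality.
\end{proof}

Let $p^\tau_x(\cdot\,;\mu)$ be the density on $\R^q$ defined by
$$\int g(u)\,p^\tau_x(u;\mu)\,\dd u=\E_{W\sim\N(\mu,\tau^2\Id)}\big[\chi_x(W)\,g(F(x;W))\big]\,,$$
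and write $p_x=p^\sigma_x$. Given the hidden layers, $F$ has law $\N(\mu^Lh^{L-1},\tau^2|h^{L-1}|^2\Id)$, and $|h^{L-1}|$ is bounded above and below when $\chi_x\neq0$. The other means enter only through Gaussian densities. So, for fixed widths, $p^\tau_x$ is smooth in $(u,\mu)$ with bounded derivatives, which decay rapidly in $u$, locally uniformly in $\mu$. This justifies the exchanges of derivatives and integrals below.

\paragraph{Correlated copies.} Let $\Gamma$ be a positive definite $r\times r$ matrix. Consider copies $W_1,\dots,W_r$ of the weights, such that the $r$-tuples of corresponding entries are independent with law $\N(0,\Gamma)$. For $x_1,\dots,x_r\in\X$, let $P(u;\Gamma)$ be the joint density of the outputs $F(x_a;W_a)$, weighted by $\prod_a\chi_{x_a}(W_a)$, at $u=(u_1,\dots,u_r)$.

Write $\circ$ for the entrywise product, and $\bar A(K)=\E[\phi(U)\phi(U)^\top]$ for $U\sim\N(0,K)$. Let $A^0=(x_a\cdot x_b/n_0)_{a,b}$ and
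$$K^1=\Gamma\circ A^0\,;\qquad K^{l+1}=\Gamma\circ\bar A(K^l)\,.$$
We denote by $\bar P(u;\Gamma)$ the density of $\N(0,K^L\otimes\Id_q)$.

\begin{lemma}\label{lem:rep}
Fix a positive definite $\Gamma_*$ whose diagonal entries are $1+\sigma^2$. For every partial derivative $\partial$ in $(u,\Gamma)$, of any order including zero, and for $\Gamma$ in a neighbourhood of $\Gamma_*$,
$$|\partial\bar P(u;\Gamma)|\lesssim e^{-c|u|^2}\,;\qquad|\partial(P-\bar P)(u;\Gamma)|\lesssim n^{-1}e^{-c|u|^2}\,.$$
\end{lemma}
\begin{proof}
Let $A^l$ be the Gram matrix of the $r$ vectors $h^l(x_a;W_a)$. Given the previous layers, $A^l$ is the average of $n_l$ independent copies of $\Phi=\phi(U)\phi(U)^\top$, with $U\sim\N(0,\Gamma\circ A^{l-1})$.

The set of positive semi-definite $A$ with diagonal entries in the support of $\chi$ is compact. On it, Schur's product theorem gives $\Gamma\circ A\succeq\lambda_{\min}(\Gamma)\operatorname{diag}(A)$. So this set has a bounded open neighbourhood $\mathcal O$, among symmetric matrices, such that $\Gamma\circ A$ stays in a compact set of positive definite matrices for $A\in\mathcal O$ and $\Gamma$ near $\Gamma_*$. Choose $\hat\chi\in C_c^\infty(\mathcal O)$ equal to $\prod_a\chi(A_{aa})$ on positive semi-definite matrices. For a smooth function $H(A,\Gamma)$ define, for $A\in\mathcal O$,
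$$\Tt_NH(A,\Gamma)=\E\Big[(\hat\chi H)\Big(\frac1N\sum_{i=1}^N\Phi_i,\Gamma\Big)\Big]\,;\qquad\Tt_\infty H(A,\Gamma)=(\hat\chi H)\big(\bar A(\Gamma\circ A),\Gamma\big)\,,$$
where the $\Phi_i$ are independent copies of $\Phi$ under $U\sim\N(0,\Gamma\circ A)$. Let $H_u(A,\Gamma)$ be the density of $\N(0,(\Gamma\circ A)\otimes\Id_q)$ at $u$. Then
$$P=\Tt_{n_1}\cdots\Tt_{n_{L-1}}H_u(A^0,\Gamma)\,;\qquad\bar P=\Tt_\infty^{L-1}H_u(A^0,\Gamma)\,.$$
In the second identity all the cut-offs equal $1$ for $\Gamma$ near $\Gamma_*$, by the choice of the $I_l$. Every derivative of $H_u$ in $(u,A,\Gamma)$ is $O(e^{-c|u|^2})$. By telescoping, it suffices to show that for each $j$ there is $j'$ with
\begin{equation}\label{eq:T}
\|\Tt_\infty H\|_{C^j}\lesssim\|H\|_{C^j}\,;\qquad\|(\Tt_N-\Tt_\infty)H\|_{C^j}\lesssim N^{-1}\|H\|_{C^{j'}}\,.
\end{equation}

On compact sets of positive definite $K$, a derivative in $K$ of the Gaussian density is that density times a polynomial with bounded coefficients. So $\bar A$ is smooth, which gives the first bound. For the second, let $\Lambda$ be the Fourier variable dual to $A$, and put $\Pi=1+|\Lambda|$,
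$$\alpha(K)=\E_{U\sim\N(0,K)}\,e^{\mathrm i\Lambda\cdot\Phi/N}\,;\qquad\beta(K)=e^{\mathrm i\Lambda\cdot\bar A(K)/N}\,.$$
Both functions equal $1+\mathrm i\Lambda\cdot\bar A(K)/N$ to first order. We use $|e^{\mathrm it}-1|\le|t|$ and $|e^{\mathrm it}-1-\mathrm it|\le t^2$, and in the case of $\alpha$ we let the derivatives fall on the density. For a derivative $\partial$ of order $i\ge0$ in $K$, this gives
$$|\partial(\alpha-1)|+|\partial(\beta-1)|\lesssim\Pi^{i+1}/N\,;\qquad|\partial(\alpha-\beta)|\lesssim\Pi^{i+2}/N^2\,.$$
Consider a product of fewer than $N$ factors, each equal to $\alpha$ or $\beta$, and recall that $|\alpha|,|\beta|\le1$. In a derivative of order $i$ there are $O(N^d)$ terms in which exactly $d\le i$ factors are differentiated, and each is $O(\Pi^{2i}N^{-d})$. The derivative is thus $O(\Pi^{2i})$. From $\alpha^N-\beta^N=(\alpha-\beta)\sum_{d<N}\alpha^d\beta^{N-1-d}$ we obtain
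$$|\partial(\alpha^N-\beta^N)|\lesssim\Pi^{2i+2}/N\,.$$
Finally, write $(\hat\chi H)(A,\Gamma)=\int\hat H(\Lambda,\Gamma)e^{\mathrm i\Lambda\cdot A}\dd\Lambda$, so that
$$(\Tt_N-\Tt_\infty)H(A,\Gamma)=\int\hat H(\Lambda,\Gamma)\,(\alpha^N-\beta^N)(\Gamma\circ A)\,\dd\Lambda\,.$$
The $\Gamma$-derivatives of $\hat H$ up to order $j$ are $O(\|H\|_{C^{j'}}\Pi^{j-j'})$. Taking $j'$ large proves \eqref{eq:T}.
\end{proof}

We will use Lemma~\ref{lem:rep} as follows. Suppose that $W_a=\nu_a+\tau\xi_a$, with the $\xi_a$ independent of each other and of the $\nu_a$, and that these copies have covariance $\Gamma_*$. Then
\begin{equation}\label{eq:prod}
P(u;\Gamma_*)=\E\prod_{a}p^\tau_{x_a}(u_a;\nu_a)\,.
\end{equation}
For $a\ne b$, treat $\Gamma_{ab}=\Gamma_{ba}$ as one variable. Price's identity states that the derivative of the density of $\N(0,\Gamma)$ in $\Gamma_{ab}$ equals its mixed derivative in the coordinates $a$ and $b$. We apply it to each tuple of weights and sum. It follows that \emph{differentiating $P$ in $\Gamma_{ab}$ at $\Gamma_*$ amounts to applying $\nabla_{\nu_a}\cdot\nabla_{\nu_b}$ to the product in \eqref{eq:prod}}, and likewise for repeated derivatives.

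\paragraph{Estimates on the ball.} Define
$$\Ee^\tau_{x,x'}(u,u';\mu,\mu')=\nabla_\mu p^\tau_x(u;\mu)\cdot\nabla_\mu p^\tau_{x'}(u';\mu')-\bar\Theta(x,x')\,\nabla_up^\tau_x(u;\mu)\cdot\nabla_up^\tau_{x'}(u';\mu')\,,$$
where $\bar\Theta$ is always the kernel for the noise level $\sigma$. The smallness of $\Ee^\sigma$ takes the place of the constancy of the NTK.

\begin{lemma}\label{lem:ball}
For every derivative $\partial$ in $u$ of order $0$ or $1$,
\begin{align}
\Big\|\sup_{\mu\in B}\big(|\partial p_x(u;\mu)|+|\nabla_\mu\partial p_x(u;\mu)|\big)\Big\|_2&\lesssim e^{-c|u|^2}\,;\label{eq:env}\\
\Big\|\sup_{\mu,\mu'\in B}|\partial\Ee^\sigma_{x,x'}(u,u';\mu,\mu')|\Big\|_2&\lesssim n^{-1/2}e^{-c|u|^2-c|u'|^2}\,.\label{eq:two}
\end{align}
\end{lemma}
\begin{proof}
Let $\tau=\sigma/\sqrt2$. Splitting the noise into two independent halves gives $p_x(u;\mu)=\E\,p^\tau_x(u;\mu+\tau\zeta)$, and hence
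$$\Ee^\sigma_{x,x'}(u,u';\mu,\mu')=\E\,\Ee^\tau_{x,x'}(u,u';\mu+\tau\zeta,\mu'+\tau\zeta')\,.$$
Put $\nu=\mu_0+\tau\zeta$ and $\nu'=\mu_0+\tau\zeta'$. By \eqref{eq:harnack}, applied to the pair $(\mu,\mu')$,
$$\E\sup_{\mu,\mu'\in B}|\partial\Ee^\sigma_{x,x'}|^2\le e^{2R^2/\tau^2}\,\E\big|\partial\Ee^\tau_{x,x'}(u,u';\nu,\nu')\big|^2\,.$$
Take four copies, with $(\nu_a)=(\nu,\nu',\nu,\nu')$ and $(x_a)=(x,x',x,x')$. Their covariance $\Gamma_*\succeq\tau^2\Id$ has diagonal $1+\sigma^2$, entries $1+\tau^2$ for the pairs $\{1,3\}$ and $\{2,4\}$, and $1$ elsewhere. Let
$$\mathcal D_{ab}=\partial_{\Gamma_{ab}}-\bar\Theta(x,x')\,\nabla_{u_a}\cdot\nabla_{u_b}\,.$$
The last expectation equals $\partial_{(1)}\partial_{(3)}\mathcal D_{12}\mathcal D_{34}P$ at $(u,u',u,u';\Gamma_*)$, where $\partial_{(a)}$ is $\partial$ acting on $u_a$. By Lemma~\ref{lem:rep}, \eqref{eq:two} follows if this expression vanishes with $\bar P$ in place of $P$.

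The entry $K^l_{ab}$ depends only on $\Gamma_{aa}$, $\Gamma_{bb}$ and $\Gamma_{ab}$. Suppose that $\Gamma_{33}=\Gamma_{44}=1+\sigma^2$ and $\Gamma_{34}=1$. We claim that
$$K^l_{33}=S^l(x)\,;\qquad K^l_{44}=S^l(x')\,;\qquad K^l_{34}=\Sigma^l(x,x')\,;\qquad\partial_{\Gamma_{34}}K^l_{34}=\bar\Theta^l(x,x')\,.$$
This is clear for $l=1$. If it holds for $l$, we can write $U_3=g_x+\sqrt{v^l(x)}\,\xi$ and $U_4=g_{x'}+\sqrt{v^l(x')}\,\xi'$. So $\bar A(K^l)_{34}=\Sigma^{l+1}(x,x')$, and by Price's identity its derivative in $K^l_{34}$ is $\E[\dot\psi^l_x(g_x)\dot\psi^l_{x'}(g_{x'})]$. The product rule and \eqref{eq:kernel} give the claim for $l+1$. Using Price's identity once more,
$$\mathcal D_{34}\bar P=\big(\partial_{\Gamma_{34}}K^L_{34}-\bar\Theta(x,x')\big)\nabla_{u_3}\cdot\nabla_{u_4}\bar P=0\,.$$
This holds for all $u$ and all $\Gamma_{12}$ near $1$, so the remaining derivatives vanish too.

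For \eqref{eq:env}, inequality \eqref{eq:harnack} reduces the claim to bounding $\E|\partial p^\tau_x(u;\nu)|^2$ and $\E|\nabla_\mu\partial p^\tau_x(u;\nu)|^2$. For two copies with $\nu_1=\nu_2=\nu$ and input $x$, these are $\partial_{(1)}\partial_{(2)}P$ and $\partial_{(1)}\partial_{(2)}\partial_{\Gamma_{12}}P$ at $(u,u)$. Lemma~\ref{lem:rep} bounds both.
\end{proof}

We also need the shape of the density at the initialisation. Let $\gamma_x$ be the density of $\N(0,v(x)\Id_q)$, and let $\|f\|_\omega=\int\omega\,(|f|+|\nabla f|)$.

\begin{lemma}\label{lem:init}
We have $\E\|p_x(\cdot\,;\mu_0)-\gamma_x(\cdot-M_0(x))\|_\omega\lesssim n^{-1/2}$.
\end{lemma}
\begin{proof}
We drop $x$, and write $p=p_x(\cdot\,;\mu_0)$ and $\gamma=\gamma_x(\cdot-M_0)$. Let
$$\Psi(u)=v\nabla p(u)+(u-M_0)p(u)\,;\qquad\Psi^\circ(u)=\int\big(v\nabla p(u)+(u-u')p(u)\big)p(u')\,\dd u'\,.$$
Apply \eqref{eq:prod} to four copies with $\nu_a=\mu_0$, $x_a=x$ and $\tau=\sigma$. It gives
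$$\E|\Psi^\circ(u)|^2=\iint(v\nabla_{u_1}+u_1-u_3)\cdot(v\nabla_{u_2}+u_2-u_4)P\,\dd u_3\,\dd u_4\,\Big|_{u_1=u_2=u}\,.$$
Here $\bar P=\E\prod_a\gamma_x(u_a-g)$, with $g\sim\N(0,\Sigma^L(x,x)\Id_q)$, and for $\bar P$ the right-hand side vanishes. Lemma~\ref{lem:rep} thus gives $\|\Psi^\circ(u)\|_2\lesssim n^{-1/2}e^{-c|u|^2}$. Moreover
$$\Psi-\Psi^\circ=\Big(1-\int p\Big)(v\nabla p+up)-\Big(M_0-\int u'p(u')\,\dd u'\Big)p\,,$$
and both coefficients are bounded by $\theta$. By Lemma~\ref{lem:cut} and \eqref{eq:env},
\begin{equation}\label{eq:stein}
\|\Psi(u)\|_{3/2}\lesssim n^{-1/2}e^{-c|u|^2}\,.
\end{equation}

We now fix $\mu_0$ and use Stein's method, in the form of \citet{gotze91}. Let $\omega_+(u)=(1+|u|)^{k+1}$, and let $g$ be measurable with $|g|\le\omega_+$. For $t\in[0,1)$ put $u_t=M_0+t(u-M_0)+\sqrt{v(1-t^2)}\,\xi$, and
$$g_t(u)=\E_\xi\,g(u_t)\,;\qquad f_t(u)=\frac{\E_\xi[\xi\,g(u_t)]}{\sqrt{v(1-t^2)}}\,.$$
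The Ornstein--Uhlenbeck equation reads $\partial_tg_t=(u-M_0)\cdot f_t-v\operatorname{div}f_t$, so $\partial_t\int g_tp=\int f_t\cdot\Psi$. Also $|f_t(u)|\lesssim(1-t^2)^{-1/2}\omega_+(u)\omega_+(M_0)$. We have $g_0=\int g\gamma$, and $\int g_tp\to\int gp$ as $t\to1$. Integrating in $t$ and taking the supremum over $g$,
$$\int\omega_+|p-\gamma|\lesssim\omega_+(M_0)\Big(\theta+\int\omega_+|\Psi|\Big)\,.$$
For the gradient, we use $v\nabla(p-\gamma)=\Psi-(u-M_0)(p-\gamma)$. The lemma follows from \eqref{eq:mom}, \eqref{eq:stein}, Lemma~\ref{lem:cut} and H\"older's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main} for $\sigma>0$]
For $z=(x,y)$, define
$$V_z(\mu)=-\int\ell(u,y)\nabla_up_x(u;\mu)\,\dd u\,;\qquad\G(\mu)=\sav{\bar\Theta(\cdot,X)V_Z(\mu)}\,;$$
$$G(\mu)=\sav{\int\ell(u,Y)\nabla_\mu p_X(u;\mu)\,\dd u}\,.$$
Let $\fa(x)$ be the integral against $\omega(u)$ of the supremum in \eqref{eq:env}, and $\fb(x,x')$ the integral against $\omega(u)\omega(u')$ of the supremum in \eqref{eq:two}, both summed over $\partial$. Then $\|\fa(x)\|_2\lesssim1$ and $\|\fb(x,x')\|_2\lesssim n^{-1/2}$. For $\mu,\mu'\in B$ we have
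\begin{gather*}
|\nabla\Ell_s(\mu)-G(\mu)|\lesssim\sav{\theta(X)}\,;\qquad|G(\mu)|+|\G(\mu)|_\Hh\lesssim\sav{\fa(X)}\,;\\
|G(\mu)\cdot G(\mu')-\langle\G(\mu),\G(\mu')\rangle_\Hh|\lesssim\langle\fb(X,X')\rangle_{s\otimes s}\,,
\end{gather*}
where the last average is over pairs of data points. The first bound is the second inequality in \eqref{eq:harnack} for $f=(1-\chi_x)\ell(F,y)$. The last is the definition of $\Ee^\sigma$, integrated against the two losses. By Markov's inequality, with probability at least $1-\delta/2$ the three averages are $O(n^{-1/2})$, $O(1)$ and $O(n^{-1/2})$. We work on this event. Then $\G$ and $w$ are bounded, and integration against $\pi\otimes\pi$ gives \eqref{eq:norm}.

Next, fix $x'\in\X$. Integrating $\Ee^\sigma$ against one loss gives
$$\nabla_\mu p_{x'}(u;\mu)\cdot G(\mu')+\nabla_up_{x'}(u;\mu)\cdot\G(\mu')(x')=\sav{\int\ell(u',Y)\,\Ee^\sigma_{x',X}(u,u';\mu,\mu')\,\dd u'}\,.$$
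We integrate in $\mu'$ against $\pi$ and obtain, for all $\mu\in B$,
\begin{equation}\label{eq:transport}
\big\|\nabla_\mu p_{x'}(\cdot\,;\mu)\cdot\Delta+\nabla_up_{x'}(\cdot\,;\mu)\cdot w(x')\big\|_\omega\lesssim\sav{\fb(x',X)}+\fa(x')\sav{\theta(X)}\,.
\end{equation}
In words, moving the means along $\Delta$ translates the output density at velocity $w(x')$.

Suppose now that $\mu=\mu_0+\Delta\in B$. For $t\in[0,1]$, the $t$-derivative of $p_{x'}(u-(1-t)w(x');\mu_0+t\Delta)$ is a translate of the function in \eqref{eq:transport}, taken at $\mu_0+t\Delta$. Bounded translations change $\|\cdot\|_\omega$ by a bounded factor. Integrating in $t$ and using Lemma~\ref{lem:init},
\begin{equation}\label{eq:dens}
\theta(x')+\big\|p_{x'}(\cdot\,;\mu)-\gamma_{x'}(\cdot-M_0(x')-w(x'))\big\|_\omega\lesssim\err(x')\,,
\end{equation}
where the random variable $\err(x')$ does not depend on $\pi$, and $\E\err(x')\lesssim n^{-1/2}$.

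We integrate the difference of densities in \eqref{eq:dens} against $u$ and against $\ell(u,y)$, and its gradient against $\ell(u,y)$. The term $\theta$ accounts for the cut-off. This gives
$$|M(x;\mu)-M_0(x)-w(x)|\lesssim\err(x)\,;\qquad|\Ell_s(\mu)-\bar\Ell(w)|+|\G(\mu)-\nabla\bar\Ell(w)|_\Hh\lesssim\sav{\err(X)}\,.$$
Markov's inequality, with the remaining probability $\delta/2$, yields \eqref{eq:match}.
\end{proof}

\subsection{Proofs in the deterministic case}\label{app:det}
For a bounded family $y=(y_\iota)$ in $\R^d$, define its radius and its Gaussian width by
$$\rad(y)=\sup_\iota|y_\iota|\,;\qquad\wid(y)=\E_\xi\sup_\iota|\xi\cdot y_\iota|\,.$$
They satisfy $\rad(y)\lesssim\wid(y)\le\sqrt d\rad(y)$. Let $W$ be an $N\times d$ standard Gaussian matrix, and write $\circ$ for the entrywise product. We use four standard facts, for every fixed moment order $j$.
\begin{enumerate}
\item[(F1)] For $g\in\R^N$, $\|\rad(g\circ Wy)\|_j\lesssim|g|\rad(y)+|g|_\infty\wid(y)$. This is Chevet's inequality \citep[Section 8.7]{vershynin18} together with Gaussian concentration.
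\item[(F2)] $\|\wid(Wy)\|_j\lesssim\sqrt N\wid(y)$. This follows from Gaussian concentration, since $W^\top\xi$ has the law of $|\xi|\xi'$.
\item[(F3)] Passing each coordinate through its own $1$-Lipschitz function vanishing at $0$ increases $\wid$ by at most a constant factor \citep[Corollary 3.17]{ledoux91}.
\item[(F4)] Let $X_1,\dots,X_N$ be i.i.d. Suppose that $f_\iota(X_1)$ has sub-Gaussian norm $O(\rad(y))$, and that $(f_\iota-f_{\iota'})(X_1)$ has sub-Gaussian norm $O(|y_\iota-y_{\iota'}|)$. Then
$$\Big\|\sup_\iota\Big|\sum_{i=1}^N\big(f_\iota(X_i)^2-\E f_\iota(X_i)^2\big)\Big|\Big\|_j\lesssim\sqrt N\rad(y)\wid(y)+\wid(y)^2\,.$$
This is Theorem 5.5 of \citet{dirksen15}, with the $\gamma_2$ functional bounded through Talagrand's majorising measure theorem \citep[Section 8.6]{vershynin18}.
\end{enumerate}

\begin{lemma}\label{lem:prod}
Let $h\in\R^d$. Let $a,b$ be families in $\R^d$ and $P,P'$ families in $\R^N$, all deterministic and with the same index. Put $r=\rad(a)+\rad(b)$, $\varpi=\wid(a)+\wid(b)$ and $p=\rad(P)+\rad(P')$. The family
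$$Q=N^{-1/2}\big(\dot\phi(Wh+Wa+P)-\dot\phi(Wh)\big)\circ(Wb+P')$$
satisfies $\|\wid(Q)\|_j\lesssim r(\varpi+p)+(\varpi+p)^2\sqrt{\log(eN)/N}$.
\end{lemma}
\begin{proof}
Let $Q^\circ$ be the same family with $P=P'=0$. As $\dot\phi$ is Lipschitz,
$$\sqrt N\,|\xi\cdot(Q-Q^\circ)|\lesssim|P|\,|\xi\circ Wb|+|P'|\,|\xi\circ Wa|+|\xi|_\infty|P|\,|P'|\,.$$
By (F1) and $\E|\xi|_\infty\lesssim\sqrt{\log(eN)}$, the width of $Q-Q^\circ$ obeys the claimed bound.

Let $w_i$ be the rows of $W$. Put $f_\iota(w)=\dot\phi(w\cdot(h+a_\iota))-\dot\phi(w\cdot h)$ and $g_\iota(w)=w\cdot b_\iota$, and let $\epsilon_i=\sign\xi_i$. We have $4\epsilon f_\iota g_\iota=(\epsilon f_\iota+g_\iota)^2-(\epsilon f_\iota-g_\iota)^2$, and the two squares have the same mean. We apply (F4) to each of them, with $X_i=(\epsilon_i,w_i)$ and $y=(a,b)$. For any set $I$ of rows, this gives
$$\Big\|\sup_\iota\Big|\sum_{i\in I}\epsilon_if_\iota(w_i)g_\iota(w_i)\Big|\Big\|_j\lesssim\sqrt{\#I}\,r\varpi+\varpi^2\,.$$
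As in the classical multiplier inequality \citep[see][]{ledoux91}, we let $I_t=\{i:|\xi_i|>t\}$ and write
$$\sqrt N\,\xi\cdot Q^\circ_\iota=\int_0^{|\xi|_\infty}\sum_{i\in I_t}\epsilon_if_\iota(w_i)g_\iota(w_i)\,\dd t\,.$$
Given the $|\xi_i|$, the supremum over $\iota$ of the absolute value thus has $L^j$ norm $O(r\varpi\int_0^\infty\sqrt{\#I_t}\,\dd t+\varpi^2|\xi|_\infty)$. Since $\#I_t\le\min(N,t^{-4}\sum_i\xi_i^4)$, the integral has mean $O(\sqrt N)$. Minkowski's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
We start with the variation of the Jacobian. All families are indexed by the pairs $(\Delta,\Delta')$ of weight perturbations with $|\Delta|\le R$ and $|\Delta'|\le1$. Write $\mu=\mu_0+\Delta$, and $\partial$ for the derivative in the direction $\Delta'$. Omitting $x$, let
$$a^l=h^l(\mu)-h^l(\mu_0)\,;\qquad b^l=\partial h^l(\mu)\,;\qquad c^l=\partial h^l(\mu)-\partial h^l(\mu_0)\,.$$
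We show by induction that, for $l\le L-1$,
\begin{equation}\label{eq:ind}
\wid(a^l)+\wid(b^l)=O_*(1)\,;\qquad\rad(a^l)+\rad(b^l)+\wid(c^l)=O_*(\eps)\,.
\end{equation}
The three families vanish for $l=0$. Assume \eqref{eq:ind} for $l-1$, and put $N=n_l$ and $W=\mu_0^l$. The same increments for $U^l$ are
\begin{align*}
\tilde a&=Wa^{l-1}+P\,,&P&=\Delta^lh^{l-1}(\mu)\,;\\
\tilde b&=Wb^{l-1}+P'\,,&P'&=\Delta^lb^{l-1}+\Delta'^{\,l}h^{l-1}(\mu)\,;\\
\tilde c&=Wc^{l-1}+P''\,,&P''&=\Delta^lb^{l-1}+\Delta'^{\,l}a^{l-1}\,.
\end{align*}
The matrix $W$ is independent of the families at layer $l-1$ and of $P,P',P''$. The radii of $P$ and $P'$ are $O_*(1)$, and that of $P''$ is $O_*(\eps)$. By (F1) with $g=(1,\dots,1)$ and by (F2),
$$\rad(\tilde a)+\rad(\tilde b)+\wid(\tilde c)=O_*(\sqrt N\eps)\,;\qquad\wid(\tilde a)+\wid(\tilde b)=O_*(\sqrt N)\,.$$
Let $U=Wh^{l-1}(\mu_0)$ and $Q=N^{-1/2}(\dot\phi(U+\tilde a)-\dot\phi(U))\circ\tilde b$. Then
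$$a^l=\frac{\phi(U+\tilde a)-\phi(U)}{\sqrt N}\,;\qquad b^l=\frac{\dot\phi(U)\circ\tilde b}{\sqrt N}+Q\,;\qquad c^l=\frac{\dot\phi(U)\circ\tilde c}{\sqrt N}+Q\,.$$
Since $\log(eN)/N$ decreases in $N$, Lemma~\ref{lem:prod} gives $\wid(Q)=O_*(\eps)$. Together with (F3) and the boundedness of $\dot\phi$, this proves \eqref{eq:ind} for $l$.

In the last layer $N=q$ is fixed and $\tilde c=(J(x;\mu)-J(x;\mu_0))\Delta'$. By (F1) and \eqref{eq:ind}, $\rad(\tilde c)=O_*(\eps)$, which is the first claim.

For the second claim, all quantities are taken at $\mu_0$. Describe a centred Gaussian pair $(g,g')$ by its standard deviations $\alpha,\alpha'$ and its covariance $\kappa$. For Lipschitz $f$, the expectation $\E[f(g)f(g')]$ is locally Lipschitz in $(\alpha,\alpha',\kappa)$, with a constant that grows linearly in the standard deviations. To see this, compare with a second triple $(\bar\alpha,\bar\alpha',\bar\kappa)$. By Price's identity, changing the correlation from $\varrho$ to $\bar\varrho$ costs at most a constant times
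$$\alpha\alpha'|\varrho-\bar\varrho|\le|\kappa-\bar\kappa|+|\alpha\alpha'-\bar\alpha\bar\alpha'|\,.$$
Changing the standard deviations at fixed correlation is controlled by the Cauchy--Schwarz inequality.

Given the previous layers, the pairs $(U^l_i(x),U^l_i(x'))$ are i.i.d.\ Gaussian, with parameters $|h^{l-1}(x)|$, $|h^{l-1}(x')|$ and $h^{l-1}(x)\cdot h^{l-1}(x')$. The average of $f(U^l_i(x))f(U^l_i(x'))$ is within $O_*(n^{-1/2})$ of its conditional mean. By Gaussian concentration, $|h^l(x)|$ is within $O_*(n^{-1/2})$ of $\E[\phi(\alpha\xi)^2]^{1/2}$ at $\alpha=|h^{l-1}(x)|$, and this is a Lipschitz function of $\alpha$. By induction, the differences
$$|h^l(x)|-\sqrt{\Sigma^{l+1}(x,x)}\,,\qquad h^l(x)\cdot h^l(x')-\Sigma^{l+1}(x,x')\,,\qquad\frac{\dot\phi(U^l(x))\cdot\dot\phi(U^l(x'))}{n_l}-\E[\dot\phi(g_x)\dot\phi(g_{x'})]$$
are all $O_*(n^{-1/2})$, where $g$ has covariance $\Sigma^l$.

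Let $\Theta^l_{ii'}=\nabla U^l_i(x)\cdot\nabla U^l_{i'}(x')$. We prove that $\Theta^l_{ii'}=\delta_{ii'}\bar\Theta^l+O_*(n^{-1/2})$, uniformly in $i$ and $i'$. For $l=1$ there is no error. With $w_i$ the rows of $\mu_0^{l+1}$,
$$\Theta^{l+1}_{ii'}=\delta_{ii'}\,h^l(x)\cdot h^l(x')+w_i^\top Hw_{i'}\,;\qquad H_{jj'}=\frac1{n_l}\dot\phi(U^l_j(x))\,\Theta^l_{jj'}\,\dot\phi(U^l_{j'}(x'))\,.$$
The induction hypothesis gives $|H|=O_*(n^{-1/2})$ and $\tr H=\E[\dot\phi(g_x)\dot\phi(g_{x'})]\bar\Theta^l+O_*(n^{-1/2})$. The matrix $H$ is independent of the $w_i$. Given $H$, the Gaussian chaos $w_i^\top Hw_{i'}-\delta_{ii'}\tr H$ has $L^j$ norms $O(|H|)$. This closes the induction, and $l=L$ is the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main} for $\sigma=0$]
Let $V_z(\mu)=\nabla\ell(F(x;\mu),y)$ and $\G(\mu)=\sav{\bar\Theta(\cdot,X)V_Z(\mu)}$, and recall that $\nabla\Ell_s(\mu)=\sav{J(X;\mu)^\top V_Z(\mu)}$. By Proposition~\ref{prop:lin} and \eqref{eq:mom},
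$$\fa(x)=\sup_{\mu\in B}(1+|F(x;\mu)|)^k=O_*(1)\,;\qquad\fb(x,x')=\sup_{\mu,\mu'\in B}|J(x;\mu)J(x';\mu')^\top-\bar\Theta(x,x')\Id|=O_*(\eps)\,.$$
With probability at least $1-\delta/2$ we have $\sav{\fa(X)}\lesssim1$, and then $\G$ and $w$ are bounded. Expanding the two squared norms,
$$\big||\Delta|^2-|w|_\Hh^2\big|\lesssim\langle\fa(X)\fa(X')\fb(X,X')\rangle_{s\otimes s}\,.$$
If $\mu=\mu_0+\Delta\in B$, then $F(x';\mu)-M_0(x')=\int_0^1J(x';\mu_0+t\Delta)\Delta\,\dd t$. Hence
$$|F(x';\mu)-M_0(x')-w(x')|\lesssim\err(x')\,,\qquad\text{where }\err(x')=\sav{\fb(x',X)\fa(X)}\,.$$
The local Lipschitz bounds on $\ell$ and $\nabla\ell$ now give
$$|\Ell_s(\mu)-\bar\Ell(w)|+|\G(\mu)-\nabla\bar\Ell(w)|_\Hh\lesssim\sav{\fa(X)\err(X)}\,.$$
These three upper bounds are $O_*(\eps)$ and do not depend on $\pi$. Markov's inequality gives \eqref{eq:norm} and \eqref{eq:match}.
\end{proof}

\end{document}
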